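\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Penalization of Non-Lipschitz Integral Objectives\\
on Nonatomic Spaces under an Ordinary Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimensions, a constraint qualification guarantees neither multipliers nor an exact penalty once the objective fails to be Lipschitz. We show that for integral objectives with sufficiently smooth and compact remaining data, this obstruction is caused by atoms of the measure. Let $1<q<\infty$. On $L^q$ over a finite nonatomic measure, we minimize the sum of a function $f$ and an integral functional with an arbitrary measurable integrand of $q$-growth. The constraints are convex pointwise constraints and an inclusion $G(x)\in K$, where $K$ is closed and convex and $G$ is compact. If $f$ and $G$ have H\"older smoothness of order $q$, then an ordinary local error bound implies that feasibility can be restored by changing $x$ on a set of measure at most proportional to the violation. It follows that the problem and its penalization have the same local minimizers near the reference point, with a penalty parameter that depends on the integrand only through its growth bound. It also follows that Karush--Kuhn--Tucker (KKT) conditions hold with the regular subdifferential. No condition on the horizon subdifferential is needed. Without pointwise constraints, the results extend to integrands of the gradient in $W_0^{1,q}$; for vector-valued Sobolev functions, our KKT conditions use the limiting subdifferential and a lower semi-continuous integrand. On $L^q$, exact penalization and the KKT conditions can both fail if the measure has an atom, if the order of smoothness is less than $q$, or if compactness is dropped.

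\medskip\noindent
\textbf{Keywords:} non-Lipschitz program, exact penalization, error bound, necessary optimality, integral functional

\noindent
\textbf{Mathematics Subject Classification:} 90C46, 90C48, 49J52, 49K27
\end{abstract}

\section{Introduction}

This paper concerns exact penalties and multiplier rules for the program
\begin{equation}\label{P}
\begin{array}{rl}
\min\limits_{x\in\Omega} & J(x):=f(x)+\Psi(x),\qquad \displaystyle\Psi(x):=\int_T\phi(t,x(t))\,d\mu(t),\\[6pt]
{\rm s.t.} & G(x)\in K .
\end{array}
\end{equation}
Here $(T,\Sigma,\mu)$ is a complete measure space with $0<\mu(T)<\infty$, $X$ is a closed subspace of $L^q:=L^q(T;\R^d)$ with $1<q<\infty$, and $Y$ is a Banach space. The sets $\Omega\subseteq X$ and $K\subseteq Y$ are closed and convex, and $f:X\to\R$ and $G:X\to Y$ are smooth near the reference point. The integrand $\phi:T\times\R^d\to\R$ is only required to be jointly measurable and to satisfy
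\begin{equation}\label{growth}
|\phi(t,z)|\le\beta\,(\alpha(t)+|z|^q)\qquad\forall (t,z),
\end{equation}
where $\beta>0$ and $\alpha\ge1$ is integrable. We write $\cF$ for the feasible region and put
\[
r(x):=\dist_K(G(x)),\qquad \Phi:=\Psi+\delta_\Omega .
\]

The integrands $|z|^p$ with $0\le p<1$ (where $0^0:=0$) are the standard way to promote sparsity. When $T$ is finite, \eqref{P} is a separable non-Lipschitz nonlinear program. When $T$ is a Euclidean domain and $X=L^q$, it covers sparse optimal control with state constraints. When $X$ is a space of gradients, it covers constrained variational problems whose Lagrangian is not Lipschitz, or not even continuous, in the gradient.

For Lipschitz objectives, exact penalization is governed by one condition on the constraints. We say that $\cF$ admits a \emph{local error bound} at $\bar x\in\cF$ if there is $\kappa>0$ with
\begin{equation}\label{EB}
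\dist_\cF(x)\le\kappa\,r(x)\qquad\text{for all $x\in\Omega$ near $\bar x$.}
\end{equation}
By Clarke's principle \cite[Proposition 2.4.3]{Clarke}, \eqref{EB} makes a large multiple of $r$ an exact penalty for every Lipschitz objective that is locally minimized at $\bar x$. The objective $-\dist_\cF$ shows that nothing weaker does so. Robinson's constraint qualification implies \eqref{EB} \cite{Robinson}; see \cite{GYZ} for weaker sufficient conditions such as quasi-normality.

For non-Lipschitz objectives even linear independence of the constraint gradients is not enough. The origin is a local minimizer of
\begin{equation}\label{finite}
\min\ x_1+|x_2|^{1/3}\qquad{\rm s.t.}\quad x_2=x_1^2,
\end{equation}
but it has no multiplier, and the points $(-\tau,0)$ show that no penalty parameter is exact. Guo and Ye \cite{GuoYe} therefore built the horizon subdifferential of the objective into quasi-normality and into the relaxed constant positive linear dependence condition. They proved that the resulting conditions yield KKT points, and that each implies the basic qualification
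\begin{equation}\label{BQ}
-\partial^\infty\Phi(\bar x)\cap\cN_\cF(\bar x)=\{0\},
\end{equation}
which is also used in \cite{CGLY}. For terms such as $|z|^p$, they obtained exact penalization from an error bound for a restricted system in which the non-Lipschitz components are frozen. See \cite{CLP} for earlier penalty results and \cite{KW} for conditions adapted to the $\ell_0$ term. Kruger and Mehlitz \cite{KM} extended the multiplier theory to Banach spaces through approximate stationarity, again under a qualification that couples the objective with the constraints. Mehlitz and Wachsmuth \cite{MW} computed the regular, limiting and horizon subdifferentials of $\int|x|^p$ on Lebesgue spaces.

A second line of work treats optimal control problems with a given state equation. Needle and diffuse variations, often combined with Ekeland's metric on controls \cite{Ekeland}, give maximum principles without differentiating the cost in the control \cite{BC,LiYong,RZ}. They apply to sparse costs \cite{IK} and sparsity constraints \cite{Wachsmuth}. In that literature the expansion along a variation is derived from the equation. Qualified multipliers and exact penalties are typically obtained from a controllability or Slater-type hypothesis, or from an assumed calmness of the value function. Under controllability, inverse mapping theorems on metric spaces \cite{Frankowska} also provide feasible controls that differ from a given one on a small set.

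We ask when the error bound \eqref{EB} alone suffices for \emph{every} integrand, with no structure imposed on $f$ and $G$ beyond smoothness and compactness. Our positive results assume that $f,G$ are smooth of order $q$ (for $q=2$, this means Lipschitz derivatives), that $G$ is compact (which is automatic if $\dim Y<\infty$), and that \eqref{EB} holds. They apply when $X=L^q$, $\mu$ is nonatomic and $\Omega$ is given by convex pointwise constraints. They also apply when $\Omega=X$ is the space of gradients of $W_0^{1,q}(T;\R^N)$. Our contributions are the following.
\begin{itemize}
\item The error bound improves itself. Every $x\in\Omega$ near $\bar x$ can be made feasible by changing it on a set of measure $O(r(x))$, while $f$ and all functionals satisfying \eqref{growth} change by $O(r(x))$ (Theorem \ref{thm:restore}).
\item Local minimizers satisfy the KKT conditions, whether or not \eqref{BQ} holds (Theorem \ref{thm:kkt}). In $L^q$ and in the scalar Sobolev case we obtain regular subgradients. In the vector Sobolev case we obtain limiting subgradients, provided that $\phi(t,\cdot)$ is lower semi-continuous.
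\item Near $\bar x$, problem \eqref{P} and its penalization have the same local minimizers. One neighborhood and one penalty parameter serve all integrands with the same bound \eqref{growth} (Theorem \ref{thm:exact}).
\item The hypotheses are sharp. On $\Omega=X=L^q$, the error bound suffices for all problems with data of order $s$ and compact $G$ if and only if $\mu$ is nonatomic and $s\ge q$. Compactness cannot be dropped (Theorem \ref{thm:sharp}).
\end{itemize}

Two difficulties have to be overcome. First, a variation of fixed height on a set of measure $\theta$ has norm of order $\theta^{1/q}$. For $q>2$, Taylor's formula bounds its nonlinear effect only by $\theta^{2/q}$, which is much larger than its linear effect. We choose the set at random and show that the nonlinear effect is then $O(\theta)$. Second, an error bound supplies only corrections of the size of the violation, and under pointwise constraints these cannot simply be magnified. We show that the error bound nevertheless yields an admissible direction of fixed size. We make no claim about the existence of minimizers, and \eqref{finite} shows that the results need not survive discretization.

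Section \ref{sec:pre} develops the random variations. Section \ref{sec:qc} proves the improved error bound. Section \ref{sec:nec} derives the KKT conditions, and Section \ref{sec:exact} treats exact penalization and sharpness.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Banach space norms, $\cB_\delta(x)$ for a closed ball in $X$, and $\one_E$ for the characteristic function of $E$. The indicator function $\delta_\Omega$ is $0$ on $\Omega$ and $\infty$ elsewhere. We put $z_\pm:=\max\{\pm z,0\}$ and
\[
q':=\frac q{q-1},\qquad \sigma:=\min\{q,2\}>1 .
\]

The regular subdifferential $\hat\partial\Phi(x)$ consists of all $\zeta\in X^*$ with $\Phi(x')\ge\Phi(x)+\ip\zeta{x'-x}+o(\|x'-x\|)$. Consider sequences $x^k\to x$ with $\Phi(x^k)\to\Phi(x)$ and $\zeta^k\in\hat\partial\Phi(x^k)$. The weak limits of $\zeta^k$ form the limiting subdifferential $\partial\Phi(x)$. The weak limits of $\tau_k\zeta^k$ with $\tau_k\downarrow0$ form the horizon subdifferential $\partial^\infty\Phi(x)$. We put $\cN_\cF:=\partial\delta_\cF$; see \cite{Mor} for these notions. The symbol $\cN_K$ denotes the normal cone of convex analysis.

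The function $\dist_K$ is convex and $1$-Lipschitz. Its subdifferential at $u$ is a nonempty weak$^*$ compact convex subset of the unit ball of $Y^*$, and equals $\{y\in\cN_K(u):\|y\|\le1\}$ if $u\in K$. Moreover,
\begin{equation}\label{dirder}
\dist_K(u+\theta u')=\dist_K(u)+\theta\max_{y\in\partial\dist_K(u)}\ip y{u'}+o(\theta)\qquad(\theta\downarrow0).
\end{equation}
We use the following standard form of the minimax theorem.

\begin{lemma}\label{lem:minimax}
Let $\cC\subseteq Y^*$ be nonempty, convex and weak$^*$ compact, and let $\mathcal L$ be a family of weak$^*$ continuous affine functions. If at each point of $\cC$ some member of $\mathcal L$ is negative, then some convex combination of members of $\mathcal L$ is negative on all of $\cC$.
\end{lemma}
\begin{proof}
By compactness, finitely many members $\ell_1,\dots,\ell_n$ satisfy the hypothesis. The compact convex set $(\ell_1,\dots,\ell_n)(\cC)$ misses $\R^n_+$. Strict separation gives the weights.
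\end{proof}

\begin{definition}
Let $s>1$, and write $s=m+\nu$ with $m$ an integer and $0<\nu\le1$. A mapping $F$ from $X$ to a Banach space is \emph{of order $s$} near $\bar x$ if, on a neighborhood of $\bar x$, it is $m$ times Fr\'echet differentiable and $F^{(m)}$ is $\nu$-H\"older continuous. It is \emph{compact} near $\bar x$ if it maps a neighborhood of $\bar x$ to a relatively compact set.
\end{definition}

A $C^{\lceil s\rceil}$ mapping is of order $s$, and order $s$ implies every smaller order. Let $F$ be of order $q=m+\nu$ and compact near $\bar x$. We can then fix $R\in(0,1]$ and $M>0$ such that, on $\cB:=\cB_R(\bar x)$,
\begin{equation}\label{M}
\|F^{(j)}(x)\|\le M\ \ (1\le j\le m),\qquad \|F^{(m)}(x)-F^{(m)}(x')\|\le M\|x-x'\|^\nu,
\end{equation}
and $F(\cB)$ is relatively compact. The derivatives carry their multilinear norms. It follows that
\begin{equation}\label{holder}
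\|F'(x)-F'(x')\|\le M\|x-x'\|^{\sigma-1}\qquad\forall x,x'\in\cB .
\end{equation}

The next notion isolates what is needed from the space $X$.

\begin{definition}
An element $v\in X$ is \emph{divisible} if for every $h>0$ there is a finite measurable partition $\{T_i\}$ of $\{v\ne0\}$ such that $\one_{T_i}v\in X$ and $\|\one_{T_i}v\|\le h$ for all $i$.
\end{definition}

\begin{proposition}\label{prop:div}
{\rm(i)} If $\mu$ is nonatomic, then every element of $X=L^q$ is divisible.

{\rm(ii)} Let $T\subseteq\R^n$ be bounded and open, with Lebesgue measure, and let $X=\{\nabla u:u\in W_0^{1,q}(T;\R^N)\}$. Then $X$ is closed in $L^q(T;\R^{N\times n})$, and each of its elements is a sum of $N$ divisible elements.
\end{proposition}
\begin{proof}
Part (i) holds because the measure $|v|^qd\mu$ is finite and nonatomic. In (ii), closedness follows from Poincar\'e's inequality. Treating the components separately, we may assume $N=1$. The finite measure $I\mapsto\int_{\{u\in I\}}|\nabla u|^q$ on $\R$ has no atoms, since $\nabla u=0$ almost everywhere on each level set of $u$. Split $\R$ into finitely many intervals $I_i$ to which it gives mass at most $h^q$, and let $\chi_i(\tau):=\int_0^\tau\one_{I_i}$. Then $\chi_i(u)\in W_0^{1,q}(T)$ and $\nabla\chi_i(u)=\one_{\{u\in I_i\}}\nabla u$.
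\end{proof}

The following estimate is where the order $q$ is used. Its proof extracts the diagonal of a multilinear form by averaging over signs, a familiar device in the theory of polynomials on sequence spaces; compare \cite{AG}.

\begin{lemma}\label{lem:disjoint}
Let $\psi$ be a real function satisfying \eqref{M}. Let $x\in\cB$, and let $w_1,\dots,w_n\in X$ have pairwise disjoint supports, with $x+w_i\in\cB$ and $\omega:=\|\sum_iw_i\|\le1$. Then
\[
\sum_i|\psi(x+w_i)-\psi(x)-\psi'(x)w_i|\le2M\omega^\sigma .
\]
\end{lemma}
\begin{proof}
The Taylor polynomial of degree $m$ at $x$ approximates $\psi(x+w_i)$ within $M\|w_i\|^q$. These errors add up to $M\omega^q$, which settles the case $q\le2$, where $m=1$.

Now let $2\le j\le m$ and $\Lambda:=\psi^{(j)}(x)$. Choose $s_i\in\{-1,1\}$ with $s_i\Lambda(w_i,\dots,w_i)\ge0$. Let $\epsilon_i^l$, for $l<j$ and $i\le n$, be independent uniform signs, and put $\epsilon_i^j:=s_i\epsilon_i^1\cdots\epsilon_i^{j-1}$. When we expand by multilinearity, all terms off the diagonal have mean zero. Hence
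\[
\sum_i|\Lambda(w_i,\dots,w_i)|=\E\,\Lambda\Big(\sum_i\epsilon_i^1w_i,\dots,\sum_i\epsilon_i^jw_i\Big)\le M\omega^j,
\]
because every argument has norm $\omega$. The sum in the statement is therefore at most $M(\omega^q+\sum_{j=2}^m\omega^j/j!)\le2M\omega^2$.
\end{proof}

We can now replace a small multiple $\theta v$ of a direction by the full direction on a small set.

\begin{lemma}\label{lem:needle}
Let $F$ satisfy \eqref{M}, with $F(\cB)$ relatively compact. Let $v$ be divisible, $\|x-\bar x\|+\|v\|\le R$, $\theta\in(0,1)$, $\varepsilon>0$, and $b_1,\dots,b_l\in L^1(T)$. Then there is a measurable set $E\subseteq\{v\ne0\}$ such that $\one_Ev\in X$ and
\begin{gather}
\Big|\int_Eb_j\,d\mu-\theta\int_{\{v\ne0\}}b_j\,d\mu\Big|\le\varepsilon\qquad j=1,\dots,l,\label{n1}\\
\|F(x+\one_Ev)-F(x)-\theta F'(x)v\|\le3M\theta\|v\|^\sigma+\varepsilon.\label{n2}
\end{gather}
\end{lemma}
\begin{proof}
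Take a partition $\{T_i\}$ of $\{v\neq0\}$ for which $v_i:=\one_{T_i}v\in X$ and $\|v_i\|\le h$. For a vector $\xi$ of zeros and ones, put $E_\xi:=\bigcup_{\xi_i=1}T_i$ and $x_\xi:=x+\one_{E_\xi}v\in\cB$. Let $\E_\tau$ denote expectation when the $\xi_i$ are independent and equal to $1$ with probability $\tau$.

Fix a functional $z^*$ of norm at most one, and let $\psi:=\ip{z^*}F$. Let $\Delta_i(\xi)$ be the value of $\psi(x_\xi)$ with $\xi_i$ set to $1$, minus its value with $\xi_i$ set to $0$. With $s_i:=1-2\xi_i$, we have
\[
\Delta_i(\xi)=s_i\,[\psi(x_\xi+s_iv_i)-\psi(x_\xi)].
\]
Lemma \ref{lem:disjoint}, applied at $x_\xi$ with $w_i=s_iv_i$, gives $\sum_i|\Delta_i-\psi'(x_\xi)v_i|\le2M\|v\|^\sigma$. Also $\sum_i|\psi'(x_\xi)v_i|\le M\|v\|$, since $\|\sum_i\pm v_i\|=\|v\|$. Using \eqref{holder}, we obtain for every $\xi$
\begin{equation}\label{Delta}
\Big|\sum_i\Delta_i-\psi'(x)v\Big|\le3M\|v\|^\sigma,\qquad\sum_i|\Delta_i|\le3M,\qquad\max_i|\Delta_i|\le Mh.
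\end{equation}
Differentiating the product measure gives the Margulis--Russo formula $\frac d{d\tau}\E_\tau\psi(x_\xi)=\E_\tau\sum_i\Delta_i$. Integration over $[0,\theta]$ yields
\begin{equation}\label{mean}
|\E_\theta\psi(x_\xi)-\psi(x)-\theta\psi'(x)v|\le3M\theta\|v\|^\sigma .
\end{equation}
By the Efron--Stein inequality \cite[Theorem 3.1]{BLM} and \eqref{Delta}, the variance of $\psi(x_\xi)$ is at most $\theta(1-\theta)\E_\theta\sum_i\Delta_i^2\le3M^2h$.

The variable $\int_{E_\xi}b_j$ has mean $\theta\int_{\{v\ne0\}}b_j$ and variance at most $\|b_j\|_{L^1}\max_i\int_{T_i}|b_j|$. This tends to zero with $h$, because on $\{v\ne0\}$ the measure $|b_j|\,d\mu$ is absolutely continuous with respect to $|v|^qd\mu$.

Finally, the set $Q:=F(\cB)-F(x)-\theta F'(x)v$ is relatively compact. So there are finitely many functionals $z_k^*$ of norm at most one, independent of $h$, with $\|z\|\le\max_k\ip{z_k^*}z+\varepsilon/2$ on $Q$. For small $h$, Chebyshev's inequality gives one $\xi$ at which all the variables $\ip{z_k^*}{F(x_\xi)}$ and $\int_{E_\xi}b_j$ are within $\varepsilon/2$ of their means. By \eqref{mean}, the set $E:=E_\xi$ has the required properties.
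\end{proof}

\section{Qualification conditions}\label{sec:qc}

We use the following hypotheses at a point $\bar x\in\cF$. None of them involves $\phi$.
\begin{itemize}
\item[(H1)] One of the following holds.
\begin{itemize}
\item[(a)] $\mu$ is nonatomic, $X=L^q$, and $\Omega$ is decomposable, that is, $\one_Ex+\one_{T\setminus E}x'\in\Omega$ whenever $x,x'\in\Omega$ and $E\in\Sigma$.
\item[(b)] $\Omega=X$, and the divisible elements span a dense subspace of $X$.
\end{itemize}
\item[(H2)] $f$ and $G$ are of order $q$ near $\bar x$, and $G$ is compact near $\bar x$.
\item[(H3)] $\cF$ admits the local error bound \eqref{EB} at $\bar x$.
\end{itemize}
Sets defined by pointwise constraints are decomposable, and the gradient spaces of Proposition \ref{prop:div} satisfy (H1)(b). Under (H2) we let $F:=(f,G)$, with the maximum norm on $\R\times Y$, and fix $R$, $M$ and $\cB$ as in \eqref{M}. The operator $A:=G'(\bar x)$ is compact, since on the unit ball it is a uniform limit of difference quotients of $G$.

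The hypotheses allow both the Mangasarian--Fromovitz condition and \eqref{BQ} to fail.

\begin{example}
Let $\Omega=X=L^2(0,1)$, $\ell_1(x):=\int_0^{1/2}x$ and $\ell_2(x):=\int_{1/2}^1x$. Consider the constraints
\[
0\le\ell_2(x)\le\ell_1(x)^2
\]
at $\bar x=0$. The two constraint gradients are opposite there. Still, (H3) holds, as one sees by adding a constant to $x$ on $(1/2,1)$, and (H1) and (H2) are clear. Let $\phi(t,z)=|z|^p$ with $0\le p<1$. For every $c>0$ there is $c'$ with $|z|^p-c|z|\ge-c'z^2$ on $\R$. Hence all bounded functions lie in $\hat\partial\Psi(0)$, and therefore in $\partial^\infty\Psi(0)$. Since $\one_{(1/2,1)}\in\cN_\cF(0)$, condition \eqref{BQ} fails.
\end{example}

For $x,x'\in\Omega\cap\cB$ define a weighted version of Ekeland's metric on controls,
\[
D(x,x'):=\int_{\{x\ne x'\}}\big(\alpha+|x|^q+|x'|^q\big)\,d\mu+|f(x)-f(x')|.
\]
The triangle inequality for the integral term holds pointwise, so $D$ is a metric. From $\alpha\ge1$ and \eqref{growth} we get
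\begin{equation}\label{Dcontrols}
\begin{gathered}
\mu\{x\ne x'\}\le D(x,x'),\qquad\|x-x'\|^q\le2^{q-1}D(x,x'),\\
|J(x)-J(x')|\le\max\{1,2\beta\}\,D(x,x').
\end{gathered}
\end{equation}
Thus every objective in \eqref{P} is Lipschitz for $D$. The main result of this section transfers the error bound from the norm to $D$.

\begin{theorem}\label{thm:restore}
Assume {\rm(H1)--(H3)}. Then there are $\delta,L>0$ such that for every $x\in\Omega\cap\cB_\delta(\bar x)$ there is $w\in\cF\cap\cB$ with
\[
D(x,w)\le L\,r(x).
\]
\end{theorem}

The proof takes three steps. The first shows that, under an error bound, no abnormal multiplier can make use of the pointwise constraints.

\begin{lemma}\label{lem:hidden}
Assume {\rm(H1)--(H3)}. If $y\in\cN_K(G(\bar x))$ and $\ip y{Av}\ge0$ for all $v\in\Omega-\bar x$, then $\ip y{Av}=0$ for all $v\in\Omega-\bar x$.
\end{lemma}
\begin{proof}
This is immediate if $\Omega=X$, so assume (H1)(a). We may take $\|y\|\le1$. Let $\eta:=A^*y\in L^{q'}$, and suppose that $\ip\eta v>0$ for some $v\in\Omega-\bar x$. Since $\Omega$ is convex and $\sigma>1$, we may shrink $v$ so that $\|v\|\le R$ and
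\[
\gamma:=\ip\eta v-3M\|v\|^\sigma>0 .
\]
For small $\theta>0$, apply Lemma \ref{lem:needle} at $\bar x$ with $\varepsilon=\theta^2$ and the functions $|v|^q$ and $|\eta|^{q'}$. We obtain sets $E_\theta$ and points $x_\theta:=\bar x+\one_{E_\theta}v\in\Omega$ such that, as $\theta\downarrow0$,
\[
x_\theta\to\bar x,\quad\|\one_{E_\theta}\eta\|_{L^{q'}}\to0,\quad r(x_\theta)=O(\theta),\quad\ip y{G(x_\theta)-G(\bar x)}\ge\gamma\theta-\theta^2.
\]
By (H3) there are $w_\theta\in\cF$ with $\|w_\theta-x_\theta\|=O(\theta)$. By decomposability,
\[
\one_{T\setminus E_\theta}(w_\theta-x_\theta)=\one_{T\setminus E_\theta}(w_\theta-\bar x)\in\Omega-\bar x,
\]
so $\eta$ is nonnegative on this element. By H\"older's inequality, $\ip\eta{\one_{E_\theta}(w_\theta-x_\theta)}=o(\theta)$. Since $G'$ is continuous, we also have $G(w_\theta)-G(x_\theta)=A(w_\theta-x_\theta)+o(\theta)$. Altogether,
\[
\ip y{G(w_\theta)-G(\bar x)}\ge\gamma\theta+o(\theta)>0
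\]
for small $\theta$. This is impossible, because $G(w_\theta)\in K$ and $y\in\cN_K(G(\bar x))$.
\end{proof}

The second step produces one admissible direction that reduces the violation along a whole sequence of infeasible points.

\begin{lemma}\label{lem:direction}
Assume {\rm(H1)--(H3)}. Let $x^k\in\Omega\setminus\cF$ converge to $\bar x$, and put $Y_k:=\partial\dist_K(G(x^k))$. After passing to a subsequence, there are $e\in\Omega-\bar x$ and $c>0$ such that $\ip y{Ae}\le-c$ for all $y\in Y_k$ and all $k$.
\end{lemma}
\begin{proof}
For large $k$, choose $w^k\in\cF$ with $\|w^k-x^k\|\le2\kappa r(x^k)$, and let $e^k:=(w^k-x^k)/r(x^k)$. The subgradient inequality gives
\begin{equation}\label{sub}
\ip y{z-G(x^k)}\le-r(x^k)\qquad\forall y\in Y_k,\ \forall z\in K.
\end{equation}
Taking $z=G(w^k)$, we find $\ip y{Ae^k}\le-1+o(1)$ uniformly in $y\in Y_k$. As $A$ is compact, we may assume that $Ae^k\to u$ in norm, and then that $\ip yu\le-1/2$ on every $Y_k$.

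Let $\cC_n$ be the weak$^*$ closed convex hull of $\bigcup_{k\ge n}Y_k$, and let $\cC:=\bigcap_n\cC_n$. This set is nonempty, convex and weak$^*$ compact, and $\ip yu\le-1/2$ on it. By \eqref{sub}, we have $\ip y{z-G(\bar x)}\le\sup_{k\ge n}\|G(x^k)-G(\bar x)\|$ for $y\in\cC_n$ and $z\in K$. Hence $\cC\subseteq\cN_K(G(\bar x))$.

Suppose that some $y\in\cC$ satisfied $\ip y{Ae}\ge0$ for all $e\in\Omega-\bar x$. Since $w^k,x^k\in\Omega$, Lemma \ref{lem:hidden} would give $\ip y{Ae^k}=0$, and so $\ip yu=0$, which is false. Lemma \ref{lem:minimax} and the convexity of $\Omega$ therefore give $e\in\Omega-\bar x$ and $c>0$ with $\max_{y\in\cC}\ip y{Ae}<-c$. The compact sets $\{y\in\cC_n:\ip y{Ae}\ge-c\}$ decrease and have empty intersection. One of them is thus empty, and we discard the earlier indices.
\end{proof}

The third step turns this direction into descent with respect to $D$.

\begin{proposition}\label{prop:descent}
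Assume {\rm(H1)--(H3)}. Then there are $\delta_0\in(0,R)$ and $L>0$ with the following property. For every $x\in\Omega\cap\cB_{\delta_0}(\bar x)$ with $r(x)>0$ and every $\varepsilon>0$, there is $w\in\Omega\cap\cB$ such that
\begin{equation}\label{descent}
D(x,w)<\varepsilon\qquad\text{and}\qquad D(x,w)<L\,(r(x)-r(w)).
\end{equation}
\end{proposition}
\begin{proof}
Otherwise there are points $x^k\in\Omega\setminus\cF$ converging to $\bar x$ and numbers $\varepsilon_k>0$ such that \eqref{descent} has no solution for $x=x^k$, $\varepsilon=\varepsilon_k$ and $L=k$. Pass to the subsequence given by Lemma \ref{lem:direction}, with its $e$ and $c$.

For $a\in(0,1)$ we define divisible directions $v_1^k,\dots,v_n^k$. Under (H1)(a), let $n:=1$, $e_1:=e$ and $v_1^k:=a(\bar x+e-x^k)$, so that $x^k+v_1^k\in\Omega$. Under (H1)(b), perturb $e$ slightly and decrease $c$ so that $e=e_1+\dots+e_n$ with each $e_j$ divisible, and let $v_j^k:=ae_j$. In both cases $v_j^k\to ae_j$. Since $\sigma>1$, we can fix $a$ such that
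\[
a\sum_j\|e_j\|<R,\qquad3Ma^\sigma\sum_j\|e_j\|^\sigma<\frac{ac}2 .
\]
Put $v^k:=\sum_jv_j^k$. For all large $k$ we then have $\|x^k-\bar x\|+\sum_j\|v_j^k\|\le R$ and
\begin{equation}\label{slope}
\max_{y\in Y_k}\ip y{G'(x^k)v^k}+3M\sum_j\|v_j^k\|^\sigma\le-\frac{ac}2 .
\end{equation}

Fix such a $k$, and let $\theta\in(0,1)$. Starting from $w_0:=x^k$, define $w_j:=w_{j-1}+\one_{E_j}v_j^k$. Here $E_j$ is given by Lemma \ref{lem:needle} at the point $w_{j-1}$, with $\varepsilon=\theta^2$ and the function $\alpha+|w_{j-1}|^q+|w_{j-1}+v_j^k|^q$. All these points lie in $\Omega\cap\cB$. By \eqref{n1} and \eqref{n2},
\[
D(w_{j-1},w_j)\le C_0\theta,\qquad C_0:=\|\alpha\|_{L^1}+2(\|\bar x\|+1)^q+4M+2 .
\]
In particular, $w_j\to x^k$ as $\theta\downarrow0$. Adding the estimates \eqref{n2} and using the continuity of $G'$, we get
\[
\|G(w_n)-G(x^k)-\theta G'(x^k)v^k\|\le3M\theta\sum_j\|v_j^k\|^\sigma+o(\theta).
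\]
By \eqref{dirder} and \eqref{slope}, it follows that $r(w_n)\le r(x^k)-ac\theta/2+o(\theta)$. Hence, for all small $\theta$,
\[
D(x^k,w_n)\le nC_0\theta<\min\Big\{\varepsilon_k,\ \frac{3nC_0}{ac}\big(r(x^k)-r(w_n)\big)\Big\}.
\]
The constant $3nC_0/(ac)$ does not depend on $k$. For large $k$ this contradicts the choice of $x^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restore}]
We first check that $(\Omega\cap\cB,D)$ is complete. By \eqref{Dcontrols}, a Cauchy sequence $x^k$ converges in norm to some $x\in\Omega\cap\cB$, and so $f(x^k)\to f(x)$. Pass to a subsequence with $\sum_kD(x^k,x^{k+1})<\infty$. By the Borel--Cantelli lemma, for almost every $t$ we have $x^k(t)=x(t)$ for all large $k$. Fatou's lemma gives $D(x^k,x)\le\liminf_lD(x^k,x^l)$, which tends to zero.

Take $\delta_0$ and $L$ from Proposition \ref{prop:descent}. Choose $\delta\in(0,\delta_0)$ so that $\delta+(2^{q-1}Lr(x))^{1/q}\le\delta_0$ for all $x\in\cB_\delta(\bar x)$. Let $x\in\Omega\cap\cB_\delta(\bar x)$. The function $r$ is nonnegative and $D$-continuous, so Ekeland's principle \cite{Ekeland} gives $w\in\Omega\cap\cB$ with
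\[
D(x,w)\le L(r(x)-r(w)),\qquad D(w,w')\ge L(r(w)-r(w'))\quad\forall w'\in\Omega\cap\cB .
\]
The first inequality gives $D(x,w)\le Lr(x)$, and hence $w\in\cB_{\delta_0}(\bar x)$ by \eqref{Dcontrols}. The second inequality and Proposition \ref{prop:descent} then force $r(w)=0$.
\end{proof}

From now on, $\delta$ and $L$ are the constants of this proof, and
\begin{equation}\label{rho}
\rho_0:=L\max\{1,2\beta\}.
\end{equation}

\begin{corollary}\label{cor:pen}
Assume {\rm(H1)--(H3)}. Let $x^*$ be a local minimizer of \eqref{P} with $\|x^*-\bar x\|<\delta$, and let $\rho\ge\rho_0$. Then $x^*$ is a local minimizer of $J+\rho r$ on $\Omega$.
\end{corollary}
\begin{proof}
For $x\in\Omega$ near $x^*$, take $w$ from Theorem \ref{thm:restore}. As $x\to x^*$ we have $r(x)\to0$, so $w\to x^*$. By \eqref{Dcontrols}, $J(x^*)\le J(w)\le J(x)+\rho_0r(x)$ for $x$ close to $x^*$.
\end{proof}

\section{Necessary optimality conditions}\label{sec:nec}

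We use the Banach space form of the KKT condition in \cite{GuoYe}, together with a stronger version.

\begin{definition}
A point $x^*\in\cF$ is a \emph{KKT point} of \eqref{P} if there is $y\in\cN_K(G(x^*))$ with
\[
0\in f'(x^*)+G'(x^*)^*y+\partial\Phi(x^*).
\]
It is a \emph{regular KKT point} if this holds with $\hat\partial\Phi(x^*)$ in place of $\partial\Phi(x^*)$.
\end{definition}

\begin{theorem}\label{thm:kkt}
Let $x^*$ be a local minimizer of \eqref{P}, and assume {\rm(H1)--(H3)} at $\bar x=x^*$.
\begin{itemize}
\item[\rm(i)] Suppose that every element of $X$ is divisible, as happens under {\rm(H1)(a)} and for gradients of scalar Sobolev functions. Then $x^*$ is a regular KKT point. More precisely, there is $y\in\cN_K(G(x^*))$ with $\|y\|\le\rho_0$ such that $\zeta:=f'(x^*)+A^*y$ satisfies
\begin{equation}\label{prox}
\Psi(z)-\Psi(x^*)+\ip\zeta{z-x^*}+C\|z-x^*\|^\sigma\ge0\qquad\forall z\in\Omega\cap\cB_{R/2}(x^*),
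\end{equation}
where $C:=3M(1+\rho_0)$.
\item[\rm(ii)] If $\phi(t,\cdot)$ is lower semi-continuous for almost every $t$, then $x^*$ is a KKT point with a multiplier of norm at most $\rho_0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:pen}, $x^*$ is a local minimizer of $J+\rho_0r$ on $\Omega$. Put
\[
\cC:=\rho_0\,\partial\dist_K(G(x^*))=\{y\in\cN_K(G(x^*)):\|y\|\le\rho_0\}.
\]

(i) Denote the left side of \eqref{prox} by $\ell_z(y)$. It is a weak$^*$ continuous affine function of $y$. By Lemma \ref{lem:minimax}, it suffices to show that
\begin{equation}\label{comb}
\max_{y\in\cC}\sum_{j=1}^n\lambda_j\ell_{z_j}(y)\ge0
\end{equation}
for all $z_1,\dots,z_n\in\Omega\cap\cB_{R/2}(x^*)$ and all $\lambda_j>0$ with $\sum_j\lambda_j=1$.

For small $\theta>0$, let $w_0:=x^*$ and $w_j:=w_{j-1}+\one_{E_j}(z_j-w_{j-1})\in\Omega$. Here $E_j$ is given by Lemma \ref{lem:needle} at $w_{j-1}$, with $v=z_j-w_{j-1}$, with $\lambda_j\theta$ in place of $\theta$, with $\varepsilon=\theta^2$, and with the functions $|v|^q$ and $\phi(\cdot,z_j)-\phi(\cdot,w_{j-1})$. Both functions vanish where $v=0$. By induction on $j$, the lemma is applicable for small $\theta$, and $w_j\to x^*$ and $\Psi(w_j)\to\Psi(x^*)$ as $\theta\downarrow0$. Adding the estimates \eqref{n1} and \eqref{n2} over $j$ therefore gives
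\begin{gather*}
\Psi(w_n)-\Psi(x^*)=\theta\sum_j\lambda_j(\Psi(z_j)-\Psi(x^*))+o(\theta),\\
\Big\|F(w_n)-F(x^*)-\theta\sum_j\lambda_jF'(x^*)(z_j-x^*)\Big\|\le3M\theta\sum_j\lambda_j\|z_j-x^*\|^\sigma+o(\theta).
\end{gather*}
Together with \eqref{dirder}, these imply
\[
0\le J(w_n)+\rho_0r(w_n)-J(x^*)\le\theta\max_{y\in\cC}\sum_j\lambda_j\ell_{z_j}(y)+o(\theta).
\]
This proves \eqref{comb}, and hence \eqref{prox}. Since $\sigma>1$, \eqref{prox} shows that $-\zeta\in\hat\partial\Phi(x^*)$.

(ii) By (i), we may assume (H1)(b), so that $\Phi=\Psi$. Fatou's lemma, applied to $\phi(t,z)+\beta(\alpha(t)+|z|^q)$, shows that $\Psi$ is lower semi-continuous. The space $X$ is reflexive, and $f+\rho_0r$ is Lipschitz near $x^*$. The sum rule for a lower semi-continuous and a Lipschitz function \cite[Theorem 2.33]{Mor} gives $0\in\partial\Psi(x^*)+\partial(f+\rho_0r)(x^*)$. The last set lies in the Clarke subdifferential of $f+\rho_0r$. By the chain rule for a strictly differentiable inner mapping \cite[Theorem 2.3.10]{Clarke}, that subdifferential lies in $f'(x^*)+A^*\cC$.
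\end{proof}

For pointwise constraints, the multiplier rule localizes to almost every point of $T$.

\begin{corollary}\label{cor:pointwise}
In Theorem \ref{thm:kkt}, assume {\rm(H1)(a)} with $\Omega=\{x\in L^q:x(t)\in U(t)\ \text{a.e.}\}$, where $U$ has closed convex values and a measurable graph. Let $\zeta\in L^{q'}$ and $C$ be as in \eqref{prox}. Then, for almost every $t$,
\[
-\zeta(t)\in\hat\partial\big(\phi(t,\cdot)+\delta_{U(t)}\big)(x^*(t)).
\]
If $q\le2$, then for almost every $t$ the point $x^*(t)$ is a global minimizer of
\[
\phi(t,z)+\zeta(t)^Tz+C|z-x^*(t)|^q\qquad\text{over }z\in U(t).
\]
\end{corollary}
\begin{proof}
Put $g(t,z):=\phi(t,z)-\phi(t,x^*(t))+\zeta(t)^T(z-x^*(t))$. Since $\mu$ is complete, a jointly measurable subset of $T\times\R^d$ has a measurable projection on $T$ and a measurable selection over that projection \cite[Chapter III]{CV}.

Fix $\varepsilon>0$. Let $S_n$ be the set of those $t$ for which some $z\in U(t)$ satisfies
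\[
2^{-n-1}<|z-x^*(t)|\le2^{-n},\qquad g(t,z)<-\varepsilon|z-x^*(t)|.
\]
Select such points on $S_n$, and extend the selection by $x^*$ outside $S_n$. For large $n$, \eqref{prox} gives $\varepsilon2^{-n-1}\mu(S_n)\le C2^{-n\sigma}\mu(T)^{\sigma/q}$. Thus $\sum_n\mu(S_n)<\infty$, and almost every $t$ lies in only finitely many $S_n$. Letting $\varepsilon$ run through a sequence tending to zero proves the first claim.

Let $q\le2$, so that $\sigma=q$. If the second claim fails, there is a selection $z(t)\in U(t)$ with $g(t,z(t))+C|z(t)-x^*(t)|^q<0$ on a set of positive measure. Restrict it to a subset of small positive measure on which $z-x^*$ is bounded, and extend it by $x^*$. This contradicts \eqref{prox}.
\end{proof}

\section{Exact penalization}\label{sec:exact}

We now compare \eqref{P} with the penalized problem
\begin{equation}\label{Prho}
\min_{x\in\Omega}\quad f(x)+\int_T\phi(t,x(t))\,d\mu(t)+\rho\,\dist_K(G(x)).
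\end{equation}

\begin{theorem}\label{thm:exact}
Assume {\rm(H1)--(H3)} at $\bar x\in\cF$, and fix $\alpha$ and $\beta$. There are $\delta,\rho_0>0$ such that, for every measurable integrand $\phi$ satisfying \eqref{growth} and every $\rho\ge\rho_0$, problems \eqref{P} and \eqref{Prho} have the same local minimizers in $\{x:\|x-\bar x\|<\delta\}$.
\end{theorem}
\begin{proof}
Take $\delta$ from Theorem \ref{thm:restore} and $\rho_0$ from \eqref{rho}. They depend on $\phi$ only through $\alpha$ and $\beta$. One inclusion is Corollary \ref{cor:pen}.

Conversely, let $x^*$ be a local minimizer of \eqref{Prho} with $\|x^*-\bar x\|<\delta$. Suppose that $r(x^*)>0$. Proposition \ref{prop:descent} and \eqref{Dcontrols} give points $w\in\Omega$, arbitrarily close to $x^*$, with
\[
J(w)-J(x^*)\le\max\{1,2\beta\}D(x^*,w)<\rho_0(r(x^*)-r(w))\le\rho\,(r(x^*)-r(w)).
\]
This contradicts local optimality. Hence $x^*\in\cF$. Since the two objectives agree on $\cF$, the point $x^*$ is a local minimizer of \eqref{P}.
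\end{proof}

The proofs in Section \ref{sec:qc} remain valid when $f$ is replaced by any compact mapping $H$ of order $q$ into a Banach space. Theorem \ref{thm:exact} therefore also holds when $f$ is a Lipschitz function of such an $H$, with $\rho_0$ enlarged by the Lipschitz constant.

\begin{example}
Let $T\subseteq\R^n$, $n\le3$, be a bounded Lipschitz domain. Let $S:L^2(T)\to C(\overline T)$ be the compact solution operator of $-\Delta u=x$ with zero boundary values, and let $u_d,\bar u\in C(\overline T)$. Consider
\[
\min\ \tfrac12\|Sx-u_d\|_{L^2}^2+\int_T|x|^p\qquad{\rm s.t.}\quad|x|\le1,\quad Sx\le\bar u .
\]
Assume that $Sx_0<\bar u$ on $\overline T$ for some $x_0$ with $|x_0|\le1$. Moving toward $x_0$ proves (H3) at every feasible point. Since $|z|^p\le1+z^2$, near each feasible point one penalty parameter is exact for all $p\in[0,1)$, and for all smoothings of $|z|^p$ that obey the same bound.

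Let $x^*$ be a local minimizer. Where $0<|x^*(t)|\le1/2$, add the inequalities of Corollary \ref{cor:pointwise} for $z=0$ and $z=2x^*(t)$. This gives $|x^*(t)|^{2-p}\ge(2-2^p)/(2C)$. So the nonzero values of $x^*$ are essentially bounded away from zero.
\end{example}

\begin{example}
Let $T\subseteq\R^n$ be bounded and open. Over $u\in H_0^1(T;\R^N)$, consider
\[
\min\ \int_T\phi(t,\nabla u)\qquad{\rm s.t.}\quad\int_T|u|^2=1,
\]
where $\phi$ satisfies \eqref{growth} with $q=2$. For instance, $\phi(t,z)$ may be $|z|^2+|z|^p$ or $|z|^2+\operatorname{rank}z$. The constraint function is smooth and has a nonzero derivative at feasible points, so (H1)--(H3) hold there by Proposition \ref{prop:div}. Hence $\rho\,|\int_T|u|^2-1|$ is an exact penalty at every $H^1$-local minimizer, for large $\rho$.
\end{example}

It remains to show that the hypotheses are sharp.

\begin{theorem}\label{thm:sharp}
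Let $\Omega=X=L^q$ and $s>1$. Consider all problems \eqref{P} and all their local minimizers at which $f$ and $G$ are of order $s$, $G$ is compact, and the local error bound holds. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Every such minimizer is a local minimizer of \eqref{Prho} for some $\rho$.
\item[\rm(ii)] Every such minimizer is a KKT point.
\item[\rm(iii)] $\mu$ is nonatomic and $s\ge q$.
\end{itemize}
If {\rm(iii)} fails, there is a counterexample to both {\rm(i)} and {\rm(ii)} with a single linear equation and an integrand continuous in $z$. If compactness of $G$ is not required, then {\rm(i)} and {\rm(ii)} fail for every $\mu$ and $s$.
\end{theorem}
\begin{proof}
Theorems \ref{thm:kkt} and \ref{thm:exact} show that (iii) implies (i) and (ii). For the counterexamples we may rescale so that $\mu(T)=1$. We may also take $d=1$, by using only the first component of $x$. In each example $K=\{0\}$, $x^*=0$, and $G$ is linear and onto, so the error bound holds.

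\emph{An atom.} Let $T_0$ be an atom, and let $x_0$ denote the essentially constant value of $x$ on $T_0$. Take $f=0$, $\phi(t,z)=\one_{T_0}(t)z^{1/3}$ and $G(x)=x_0$. Then $\Psi(x)=\mu(T_0)x_0^{1/3}$ vanishes on $\cF$, while $\Psi(x)+\rho|x_0|<0$ for small $x_0<0$. There is no regular subgradient where $x_0=0$. Elsewhere, a regular subgradient $\zeta$ satisfies $\ip\zeta{\one_{T_0}}=\mu(T_0)|x_0|^{-2/3}/3$. Hence $\partial\Psi(0)=\emptyset$.

\emph{Order less than $q$.} Let $s<q$ and $m:=\lceil q\rceil-1$. Increasing $s$, we may assume $m<s<q$. Put
\[
\lambda:=\frac1{2q-1},\qquad\frac1p:=1-\lambda+\frac{\lambda q}s>1,
\]
and take
\[
f(x)=\|x\|^s,\qquad\phi(t,z)=(z_+)^{1/2}-(z_-)^p,\qquad G(x)=\int_Tx\,d\mu .
\]

We first check that $f$ is of order $s$. The $m$th derivative of $|z|^q$ is $(q-m)$-H\"older continuous on $\R$. By H\"older's inequality, $\|x\|^q$ is of order $q$, with uniform constants on bounded sets; see also \cite{BF}. The same then holds for $f$ on the shell $1/2\le\|x\|\le2$. By homogeneity, there is $c$ such that for $x\ne0$
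\[
\|f^{(j)}(x)\|\le c\|x\|^{s-j}\quad(j\le m),\qquad
\|f^{(m)}(x)-f^{(m)}(x')\|\le c\|x\|^{s-q}\|x-x'\|^{q-m},
\]
where the second estimate requires $\|x-x'\|\le\|x\|/2$. The first estimate shows that the derivatives up to order $m$ exist and vanish at $0$. Use the second estimate when $\|x-x'\|\le\|x\|/2$, and the first otherwise. This shows that $f^{(m)}$ is $(s-m)$-H\"older continuous.

Next we show that $0$ is a global minimizer. Let $Q:=\|x\|^s+\int(x_+)^{1/2}$. Since $(1-\lambda)/2+\lambda q=1$, H\"older's inequality gives
\[
\int x_+\le\Big(\int(x_+)^{1/2}\Big)^{1-\lambda}\|x\|^{\lambda q}\le Q^{1/p}.
\]
For feasible $x$ we have $\int x_-=\int x_+$. By Jensen's inequality, $\int(x_-)^p\le(\int x_+)^p\le Q$, so $J(x)\ge0=J(0)$. On the other hand, at the constant function $-\tau$ the penalized objective equals $\tau^s-\tau^p+\rho\tau$. This is negative for small $\tau>0$, so (i) fails.

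Finally, the integrand is increasing and locally absolutely continuous in $z$. On $[-2\varepsilon,2\varepsilon]\setminus\{0\}$ its derivative is at least a number $c_\varepsilon$, where $c_\varepsilon\to\infty$ as $\varepsilon\downarrow0$. Hence
\[
\Psi(x-\tau\one_T)-\Psi(x)\le-\tau c_\varepsilon\,\mu\{|x|\le\varepsilon\}\qquad\text{for }0<\tau\le\varepsilon .
\]
Every $\zeta\in\hat\partial\Psi(x)$ therefore satisfies $\ip\zeta{\one_T}\ge c_\varepsilon\,\mu\{|x|\le\varepsilon\}$. If $x^k\to0$ and $\zeta^k\in\hat\partial\Psi(x^k)$, it follows that $\ip{\zeta^k}{\one_T}\to\infty$. So $\partial\Psi(0)=\emptyset$, and (ii) fails.

\emph{No compactness.} Take $f=0$, $\phi(t,z)=(z_+)^{1/2}-(z_-)^{1/2}$, $Y=L^q$ and $G(x)=x$. The origin is the only feasible point. As in the previous example, negative constants defeat every penalty parameter, and $\partial\Psi(0)=\emptyset$.
\end{proof}

The order of $G$ cannot be lowered either, even when $f$ is linear. In the second example, take $d=2$ and minimize $\int x_2+\int\phi(t,x_1)$ subject to $\int x_1=0$ and $\int x_2=\|x_1\|^s$. The constraint derivative at the origin is onto, and the same calculations show that both conclusions fail.

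\end{document}
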